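# The memory needed for online estimation of tangent filters in strongly mixing state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle estimator of Olsson and Westerborn Alenlöv approximates the tangent filter of a model with $d$ parameters to accuracy $\varepsilon$ using order $\varepsilon^{-2}$ model evaluations per observation and order $d\varepsilon^{-2}$ stored numbers. We determine how far these costs can be lowered. The target is the gradient of the one-step predictor log-likelihood at a fixed parameter, and the criterion is time-uniform root mean square error. We take the worst case over models with bounded scores and with densities bounded above and below. For observations of $b\ge32$ bits and small $\varepsilon$, the number of bits that must be carried between time steps is of exact order
$$\min\Big\{\frac d\varepsilon,\ \frac{b\log(1/\varepsilon)}{\log(2+b/d)}\Big\}.$$
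If instead the observations have arbitrary size and a fixed number $w$ of the latest ones are available free of charge, the best error with $B\ge d$ bits and $M$ evaluations per step is of order $M^{-1/2}+(d/B)^{(w+1)/2}$. An explicit particle algorithm attains this rate. Neither result counts the random seed or the working space used within a step.

## 1 Introduction

A *state-space model* (SSM) treats data $\{Y_t\}_{t\in\mathbb N}$ as noisy measurements of a hidden Markov chain $\{X_t\}_{t\in\mathbb N}$. *Recursive maximum likelihood* (RML) learns the model parameter $\theta\in\mathbb R^d$ in one sweep by following the gradients
$$\zeta_t=\nabla\log p_\theta(y_t\mid y_{0:t-1}).$$
The past enters $\zeta_t$ through the predictor $\pi_t$ and its gradient $\eta_t$, the *tangent filter*. An online method must therefore maintain a summary of these measures.

Olsson and Westerborn Alenlöv [14] use $N$ particles, each carrying a statistic in $\mathbb R^d$ that is updated by the PaRIS smoother [13]. Under strong mixing, the expected work per step is linear in $N$, and the error satisfies a central limit theorem at rate $N^{-1/2}$ with variance bounded in time. Linear complexity and limited memory are presented as the advantages of the method. This paper asks how small these two costs can be made by any algorithm.

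### 1.1 Previous work

Del Moral, Doucet and Singh [5] proved time-uniform error bounds of order $N^{-1/2}$ for a tangent filter estimator with quadratic cost, which also stores $Nd$ numbers. An alternative is to exploit forgetting, as fixed-lag methods do [12]. One can keep the last $O(\log(1/\varepsilon))$ observations and recompute the estimate from these.

Faster rates in the number of particles are known for the filter itself. Sequential quasi-Monte Carlo achieves $o(N^{-1/2})$ [8]. Sequential kernel herding achieves $O(1/N)$ under a finite-dimensionality condition [11]. Kernel thinning [6] compresses $N^2$ points to $N$ with error nearly $1/N$ on a fixed function in a reproducing kernel Hilbert space. For a single compression of the filter, this already suggests the exponent that we obtain when $w=1$.

Concerning memory, Feng and Meng [7] obtain the optimal order $\log(1/\varepsilon)$ for prediction in positive two-state models. Gopalan et al. [9] study two-party estimation of expectations. They reduce the communication from order $\varepsilon^{-2}$ to nearly $\varepsilon^{-1}$ by a two-round debiasing protocol, and they prove lower bounds through singular values. Both techniques are related to ours. We know of no published matching bounds for tangent filters in terms of $b$, $d$ and $\varepsilon$, or in terms of the window length $w$.

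### 1.2 Our contribution

All results concern a fixed parameter value and models satisfying the strong mixing and bounded score conditions of Assumption 1.

First, we find the optimal memory up to constants, for $b\ge32$ and $\varepsilon\le10^{-4}$ (Theorem 5). For $b\le d$, nothing beats a buffer of raw observations. For $d\ll b\le d/\varepsilon$, the buffer can be beaten by a factor of order $\log(b/d)$, and by no more. For larger $b$, the requirement saturates at $d/\varepsilon$ bits.

Second, for each fixed window length $w$, we find the joint trade-off between memory and model evaluations (Theorem 6). Each retained observation raises the optimal convergence exponent by exactly $1/2$. Our algorithm has error $O(N^{-(w+1)/2})$ with $O(N)$ particles and needs no smoothness in the state variable. At a given accuracy it makes the same order of evaluations as the estimator of [14], and this order is optimal.

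Several tools are borrowed. Repeated Monte Carlo correction of a residual goes back to Halton [10]. Our rounding scheme adapts that of [1]. We use the multiplicativity of covering numbers [3] and standard information inequalities [4]. The lower bound on evaluations is Bakhvalov's argument [2].

### 1.3 Outline

Section 2 fixes notation and the model of computation. Section 3 presents the algorithm and the upper and lower bounds, which Section 4 combines for the RML gradient. Section 5 concludes. Appendix A contains the proofs and Appendix B two auxiliary lemmas.

## 2 Preliminaries

### 2.1 General state-space models

The hidden chain takes values in $\mathsf X$. It has an initial law $\chi$ that does not depend on $\theta$, and a transition density $q(x,x')$ with respect to a probability measure $\mu$. Observations take values in $\mathsf Y$ and have emission density $g(x,y)$. We write $g_t=g(\cdot,y_t)$ and suppress the fixed parameter $\theta$. Put
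$$L_t(x,dx')=g_t(x)q(x,x')\mu(dx'),\qquad L_{s:t}=L_s\cdots L_{t-1},$$
where $L_{t:t}$ is the identity. The predictor is $\pi_t=\chi L_{0:t}/\chi L_{0:t}1$, and the filter is given by $\phi_tf=\pi_t(g_tf)/\pi_tg_t$.

The Euclidean norm is denoted by $|\cdot|$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.2 Tangent filters

With $\eta_tf=\nabla\pi_tf$, we have
$$\zeta_t=\frac{\pi_t\nabla g_t+\eta_tg_t}{\pi_tg_t}.\tag{2.1}$$

As in forward-mode differentiation, we treat a quantity and its gradient as one *dual number*. Let $\mathbb D=\mathbb R\times\mathbb R^d$, with the commutative product
$$(a,u)(a',u')=(aa',\,au'+a'u).$$
Then $|zz'|\le2|z||z'|$. If the *real part* $a$ is nonzero, $(a,u)$ has the inverse $(1/a,-u/a^2)$. Define
$$\mathsf g_t=(g_t,\nabla g_t),\qquad \mathsf q=(q,\nabla q),\qquad \mathsf l_t(x,x')=\mathsf g_t(x)\mathsf q(x,x').$$
Let $\mathcal Q$ and $\mathcal L_t$ be the kernels with $\mu$-densities $\mathsf q$ and $\mathsf l_t$, and put
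$$\mathcal L_{s:t}=\mathcal L_s\cdots\mathcal L_{t-1},\qquad \Gamma_t=\chi\mathcal L_{0:t},\qquad Z_t=\Gamma_t1,\qquad \Pi_t=\Gamma_t/Z_t.$$
The product and quotient rules give
$$\Pi_t=(\pi_t,\eta_t),\qquad \Pi_t\mathsf g_t=\pi_tg_t\cdot(1,\zeta_t).\tag{2.2}$$

### 2.3 Online algorithms

An algorithm with *window* $w\ge1$ and *memory* $B$ has a random seed $R$, independent of the data, and states $S_t\in\{0,1\}^B$, with $S_{-1}$ constant. At step $t$ it computes $S_t$ and its output as measurable functions of
$$t,\qquad R,\qquad S_{t-1},\qquad y_{(t-w+1)\vee0:t}.$$
These functions may depend on the model. When the target is $\Pi_tf$, the function $f$ is supplied at step $t$.

The case $w=1$ is the usual online setting, in which any stored observation counts towards $B$. The algorithm *uses $M$ evaluations* if, at each step, it accesses its window only through at most $M$ adaptively chosen values $\mathsf g_s(x)$.

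## 3 Memory bounds for tangent filters: main results

### 3.1 Residual-based estimation of tangent filters

When an observation is about to leave the window, we replace the part of the approximation that depends on it by $N$ particles. After one transition, the resulting error has a density of size $N^{-1/2}$. We sample this density with $N$ further particles, which leaves an error of size $N^{-1}$ after the next transition. We continue in this way through the window.

**States.** A *cloud* is a measure $N^{-1}\sum_{i=1}^n\omega_i\delta_{x_i}$ with weights $\omega_i\in\mathbb D$ and $n\le(w+1)N$. Clouds are added by concatenating their atoms. State number $s$ consists of a measure $\beta_s$ and clouds $\nu_{s,0},\dots,\nu_{s,w-1}$. Initially $\beta_0=\chi$ and the clouds are empty. For $s\ge1$ we have $\beta_s=\alpha_{s-1}\mathcal Q$, where $\alpha_{s-1}$ is a stored cloud. The state represents
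$$\widehat\Gamma^s_t=\beta_s\mathcal L_{s:t}+\sum_{j=0}^{w-1}\nu_{s,j}\mathcal L_{s+j:t},\qquad t\ge s+w-1,$$
and we set $\widehat\Gamma^0_t=\Gamma_t$ for all $t$. Let $\mu_0=\chi$ and $\mu_s=\mu$ for $s\ge1$, and write $p_s=d\beta_s/d\mu_s$.

An update creates clouds $\alpha_s,\kappa_1,\dots,\kappa_w$ in this order. The $j$th *residual density* $r_j$ is defined by
$$r_j\mu=(\beta_s+\nu_{s,0})\mathcal L_{s:s+j}-\alpha_s\mathcal Q\mathcal L_{s+1:s+j}-\sum_{1\le i<j}\kappa_i\mathcal L_{s+i:s+j}.\tag{3.1}$$

**Trials.** At step $t$, with $s=(t-w+1)\vee0$, both $r_j(x)$ and $\widehat\Gamma_t^sf$ are sums of at most $w+2$ terms $\pm\nu\mathcal K_1\cdots\mathcal K_k\psi$ with $0\le k\le w$. Here $\nu$ is a cloud or $\chi$, each $\mathcal K_i$ is $\mathcal Q$ or a kernel $\mathcal L_u$ from the window, and $\psi$ is $f$ or a kernel density with second argument $x$.

To estimate such a term, choose an atom $I$ of $\nu$ uniformly and give it weight $n\omega_I/N$. If $\nu=\chi$, draw a point from $\chi$ and give it weight $1$. Draw $k$ further points independently from $\mu$. Multiply the weight, the kernel densities along the resulting path, and the value of $\psi$ at its endpoint. A *trial* is the signed sum of these unbiased estimates over all terms.

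**Rounding.** The operation $\operatorname{round}$ randomly rounds the weights of a cloud without bias. It is constructed in Lemma 8.

A *run* proceeds as follows, with fresh randomness in every draw and with $\nu_{s,w}$ empty. For $t=0,1,\dots$:

1. Set $s\gets(t-w+1)\vee0$.
2. Let $\widetilde\Gamma_tf$ and $\widetilde\Gamma_t1$ be averages of $N^{w+1}$ trials for $\widehat\Gamma^s_tf$ and $\widehat\Gamma^s_t1$, using the same paths for both.
3. Let $\widehat\Pi_tf$ be the projection of $\widetilde\Gamma_tf/\widetilde\Gamma_t1$ onto the ball of radius $C_*$, the constant in Lemma 7(i). Use $0$ if the ratio is undefined.
4. If $t<w-1$, go to the next $t$.
5. Draw $\xi^1,\dots,\xi^N\sim\mu_s$ and set
$$\alpha_s\gets\operatorname{round}\Big[\mathsf g_s\cdot\Big(N^{-1}\sum_ip_s(\xi^i)\delta_{\xi^i}+\nu_{s,0}\Big)\Big].$$
6. For $j=1,\dots,w$, draw $\xi^1,\dots,\xi^N\sim\mu$, let $\hat r^i$ be the average of $N^j$ trials for $r_j(\xi^i)$, and set
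$$\kappa_j\gets\operatorname{round}\Big[N^{-1}\sum_i\hat r^i\delta_{\xi^i}\Big],\qquad \nu_{s+1,j-1}\gets\nu_{s,j}+\kappa_j.$$

The algorithm starts a new run from $\chi$ at each of the times $0,\ell,2\ell,\dots$, where $\ell=O(\log N)$ is specified in the proof. Each run lasts $2\ell$ steps, and the output comes from the oldest active run.

### 3.2 Theoretical results

Fix $\rho\ge4$. The following assumption is that of [5], up to normalisation of $\theta$ and $\mu$. It implies the assumptions of [14, Section 3.2].

**Assumption 1.** The densities are differentiable on an open set of parameters, and there, for all $x,x',y$,
$$\rho^{-1}\le q(x,x'),\,g(x,y)\le\rho,\qquad |\nabla\log q(x,x')|\le1,\qquad|\nabla\log g(x,y)|\le1.$$

Constants $c,C>0$ may change from line to line. They depend only on $\rho$ and $w$, and in particular not on $d$, $b$ or $t$.

#### 3.2.1 Upper bounds

**Theorem 1.** *Let Assumption 1 hold, and let $w\ge1$ and $N\ge N_0(\rho,w)$. The algorithm of Section 3.1 has window $w$ and memory at most $CNd$. It makes at most $CN^{w+1}$ evaluations of $\mathsf g_s$ and $\mathsf q$ per step. For all observation sequences, all $t$, and all measurable $f:\mathsf X\to\mathbb D$ with $\|f\|_\infty\le1$,*
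$$\|\widehat\Pi_tf-\Pi_tf\|_2\le CN^{-(w+1)/2}.$$

The particle locations do not depend on the data and are read from the seed. An implementation could instead store these $O(N)$ points. The working space within a step is $O(Nd)$ numbers.

**Theorem 2.** *Let Assumption 1 hold, let $|\mathsf Y|\le2^b$, and let $0<\varepsilon\le1/2$. There is a deterministic algorithm with window $1$ and memory at most*
$$Cb\,\Big\lceil\frac{\log(1/\varepsilon)}{\log(2+b/d)}\Big\rceil$$
*whose output is within $\varepsilon$ of $\Pi_tf$ for all observation sequences, all $t$, and all $\|f\|_\infty\le1$.*

Theorem 2 makes no claim about running time.

#### 3.2.2 Lower bounds

Let $n=4^k$ with $k\ge1$, and let $1\le m\le d$. The model $\mathsf M(n,m)$ has state space $\mathsf X=\mathbb F_2^{2k}$, with $\mu=\chi$ uniform, and
$$q(x,x')=1+\tfrac13\big(\Psi(x+x')-n^{-1/2}\big),\qquad \Psi(x)=(-1)^{x_1x_2+\dots+x_{2k-1}x_{2k}}.$$
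An observation is a pair $y=(v,a)\in\{\pm1\}^n\times\{\pm1\}^{n\times m}$, so it has $n(m+1)$ bits. With respect to the uniform law on $\mathsf Y$, the emission density is
$$g_\theta(x,y)=\Big(1+\frac{v(x)}2\Big)\Big(1+\frac1{2\sqrt m}\sum_{i=1}^m\theta_ia^i(x)\Big),\qquad|\theta|<1,$$
where $a^i$ is the $i$th column of $a$.

The function $\Psi$ has mean $n^{-1/2}$, so $q$ is a transition density with values in $[1/2,4/3]$. Assumption 1 holds with $\rho=4$. We work at $\theta=0$.

**Theorem 3.** *Let the data be generated by $\mathsf M(n,m)$ at $\theta=0$. For an algorithm with memory $B$ and outputs $\hat\zeta_t$, put $E_t=\|\hat\zeta_t-\zeta_t\|_2$, the expectation being over both data and seed.*

*(i) If the window is $w$ and $B\le nm/4$, then for all $t\ge w$,*
$$E_t>\tfrac1{16}\,21^{-w}\,n^{-(w+1)/2}.$$

*(ii) If the window is $1$, $n\ge16$, and $B\le Jnm/4$ for an integer $J\ge1$, then $E_t>n^{-14J}$ for all $t\ge7J$.*

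*(iii) If the algorithm uses $M\le n/2$ evaluations, then $E_t\ge(288n)^{-1/2}$ for all $t$, whatever its memory and window.*

**Remark 4.** The upper bound on $q$, which in [14] permits accept-reject sampling, is essential for Theorem 1. Replace the chain in $\mathsf M(n,d)$ by one that stays put with probability $1/9$ and otherwise draws a uniform state. Its density is at least $8/9$, but is not bounded above uniformly in $n$. The proof of (i) then gives $E_t\ge cn^{-1/2}$ whenever $B\le nd/4$. Without the upper bound on $q$, order $d/\varepsilon^2$ bits are therefore necessary for every fixed window.

## 4 Application to the recursive maximum likelihood gradient

Define the *error* of an algorithm as the supremum of $\|\hat\zeta_t-\zeta_t\|_2$ over $t$ and over observation sequences. Let $B^*(b,d,\varepsilon)$ be the least $B$ such that every model satisfying Assumption 1 with $|\mathsf Y|\le2^b$ admits an algorithm with window $1$, memory $B$ and error at most $\varepsilon$. We write $\asymp$ for equality up to factors depending only on $\rho$ and $w$.

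**Theorem 5.** *For all integers $d\ge1$ and $b\ge32$, and all $0<\varepsilon\le10^{-4}$,*
$$B^*(b,d,\varepsilon)\asymp\min\Big\{\frac d\varepsilon,\ \frac{b\log(1/\varepsilon)}{\log(2+b/d)}\Big\}.$$

Next, leave $\mathsf Y$ unrestricted. For each model, take the infimum of the error over algorithms with window $w$, memory $B$ and $M$ evaluations. Let $E^*_w(B,M,d)$ be the supremum of this quantity over models satisfying Assumption 1.

**Theorem 6.** *For every fixed $w\ge1$, and all $B\ge d\ge1$ and $M\ge1$,*
$$E_w^*(B,M,d)\asymp M^{-1/2}+(d/B)^{(w+1)/2}.$$

Thus a small error $\varepsilon$ requires order $\varepsilon^{-2}$ evaluations and order $d\varepsilon^{-2/(w+1)}$ bits, and one algorithm meets both requirements. The lower bounds in both theorems come from Theorem 3, so they also hold when the squared error is averaged over data generated by the model.

## 5 Conclusion

Under Assumption 1, the number of model evaluations made by the estimator of [14] is of optimal worst-case order. Its memory can be reduced from order $d/\varepsilon^2$ numbers to the number of bits given by Theorem 5, and no further.

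The results have three limitations. They concern gradients at a fixed parameter, and we have not analysed RML iterates driven by the new estimator. The constants in Theorem 1 may grow quickly with $\rho$ and $w$, so we claim no practical advantage at moderate accuracy. Finally, the construction behind Theorem 2 uses covering sets, and we leave open whether the memory in Theorem 5 can be attained with $O(\varepsilon^{-2})$ evaluations throughout the range of $b$.

## Appendix A: Proofs

For martingale differences $D_i$ in a Euclidean space of any dimension,
$$\Big\|\sum_iD_i\Big\|_4^2\le4\sum_i\|D_i\|_4^2.\tag{A.1}$$
Indeed, if $\mathbb E[D\mid S]=0$, expanding the fourth power gives
$$\mathbb E|S+D|^4\le\mathbb E\big(|S|^4+8|S|^2|D|^2+3|D|^4\big)\le\big(\|S\|_4^2+4\|D\|_4^2\big)^2,$$
and (A.1) follows by induction.

For any $\mathbb D$-valued measure $\widetilde\Gamma$ with invertible mass, we also have
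$$\frac{\widetilde\Gamma f}{\widetilde\Gamma1}-\Pi_tf=\frac{(\widetilde\Gamma-\Gamma_t)(f-\Pi_tf)/Z_t}{1+(\widetilde\Gamma-\Gamma_t)1/Z_t}.\tag{A.2}$$
Throughout, $\bar{\mathcal L}_{s:t}=\mathcal L_{s:t}Z_s/Z_t$, and $\gamma<1$ is the constant in Lemma 7.

### A.1 Proof of Theorem 1

Put $\epsilon=N^{-(w+1)/2}$, and choose $\ell=\lceil K\log N\rceil$ with $K=K(\rho,w)$ such that $\gamma^\ell\le\epsilon$. The reporting run either began at time $0$ or has age at least $\ell$. By Lemma 7(iii), restarting therefore contributes at most $C\epsilon$ to the error. It suffices to analyse one run, with time relabelled so that $0\le t<2\ell$. The observations are fixed, so each $Z_s$ is deterministic.

*Step 1: resources.* The modulus of each new weight is at most $C$ times the maximum of $1$ and the moduli of the weights from which it is computed. For rounded weights this follows from Lemma 8 with $z=1$, with a constant independent of the parameter $\Lambda$ of that lemma. By induction, all weights are bounded by $C^\ell$, provided that $\Lambda\ge C^\ell$.

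Also, for $s\le2\ell$ we have $Z_s=c_s(1,h_s)$, with $\rho^{-2\ell}\le c_s\le\rho^{2\ell}$ and $|h_s|\le4\ell$. We can thus fix $\Lambda=N^{K'}\ge N^w$, with $K'=K'(\rho,w)$, so that Lemma 8 applies to every cloud with $z=Z_s$.

A state stores $\alpha_{s-1}$ and at most $w^2$ of the clouds $\kappa_j$, none of which is modified while stored. It takes at most $C(Nd+d\log\Lambda)\le CNd$ bits, and at most two runs are active. Line 5 needs $O(N^2)$ evaluations. Lines 2 and 6 need $O(N^{w+1})$.

*Step 2: one update.* Write $[X]_s=\|X/Z_s\|_4$. By Lemma 7(i), the norms $[\cdot]_s$ and $[\cdot]_{s'}$ agree up to constant factors when $|s-s'|\le w+1$. Let $V_s$ be the maximum of $1$ and of $[\omega]_u$ over all weights $\omega$ stored in state $u$, for all $u\le s$.

For the update from $s$ to $s+1$, put $e_j=\kappa_j-r_j\mu$. We claim that, for $1\le j\le w$ and every deterministic bounded $\psi:\mathsf X\to\mathbb D$,
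$$\sup_x[r_j(x)]_s+\max_{\omega\text{ in }\kappa_j}[\omega]_s\le CN^{-j/2}V_s,\qquad [e_j\psi]_s\le CN^{-(j+1)/2}V_s\|\psi\|_\infty.\tag{A.3}$$

First, $\sup_x[p_s(x)]_s\le CV_s$. By Lemma 8, the weights of $\alpha_s$ and their rounding errors also have norm at most $CV_s$. Denote these errors by $\delta\omega_i$ and the atoms of $\alpha_s$ by $x_i$. Then
$$-r_1(x)=\frac1N\sum_{i=1}^N\big\{p_s(\xi^i)\mathsf l_s(\xi^i,x)-\beta_s\mathsf l_s(\cdot,x)\big\}+\frac1N\sum_i\delta\omega_i\,\mathsf q(x_i,x).$$
Each sum has $O(N)$ conditionally independent centred terms of norm at most $CV_s$. By (A.1), $[r_1(x)]_s\le CN^{-1/2}V_s$.

Now suppose that $r_j$ and $\kappa_1,\dots,\kappa_{j-1}$ satisfy their bounds in (A.3). Every cloud in (3.1) has weights of norm at most $CV_s$, so a trial has norm at most $CV_s$. By (A.1),
$$[\hat r^i-r_j(\xi^i)]_s\le CN^{-j/2}V_s.$$
Since $\xi^i$ is independent of $r_j$, we have $[r_j(\xi^i)]_s\le\sup_x[r_j(x)]_s$. Hence $[\hat r^i]_s\le CN^{-j/2}V_s$. Lemma 8 and $\Lambda\ge N^w$ give the same bound for the rounding errors, and so for the weights of $\kappa_j$.

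The variable $e_j\psi$ is the average of the $N$ terms $\hat r^i\psi(\xi^i)-\mu(r_j\psi)$, plus the average of the $N$ rounding errors multiplied by $\psi(\xi^i)$. Both families are conditionally independent and centred, so (A.1) gives the second bound in (A.3). Finally, for $j<w$ we have $r_{j+1}(x)=-e_j\mathsf l_{s+j}(\cdot,x)$, which completes the induction.

*Step 3: the weights stay bounded.* By (3.1),
$$\beta_{u+1}=\beta_u\mathcal L_u+\varphi_u\mu,$$
where $\varphi_u$ is the density of $\nu_{u,0}\mathcal L_u$ minus the residual $r_1$ of update $u$. Each $\nu_{u,j}$ consists of clouds $\kappa_i$ created in the preceding $w$ updates. By (A.3), its weights have $[\cdot]_u$-norm at most $CN^{-1/2}V_u$. It follows that
$$\sup_x[\varphi_u(x)]_{u+1}\le CN^{-1/2}V_u.$$

Iterating gives $\beta_s=\Gamma_s+\sum_{u<s}(\varphi_u\mu)\mathcal L_{u+1:s}$. By Lemma 7(ii) and Minkowski's inequality,
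$$\sup_x[p_s(x)]_s\le C+C\ell N^{-1/2}V_s.$$
By line 5 and Lemma 8, the weights of $\alpha_s$ obey a bound of the same form. Thus
$$V_{s+1}\le\max\{V_s,\ C+C\ell N^{-1/2}V_s\}.$$
Choose $N_0$ so that $C\ell N^{-1/2}\le1/2$ for all $N\ge N_0$. Since $V_0=1$, induction bounds $V_s$ by a constant throughout the run.

*Step 4: the output.* Let $e^{(u)}$ denote the measure $e_w$ of update $u$. By (3.1) and line 6,
$$\widehat\Gamma^{u+1}_t-\widehat\Gamma^u_t=e^{(u)}\mathcal L_{u+w:t},\qquad t\ge u+w.$$
Each $e^{(u)}$ is centred given the earlier updates, and the trials in line 2 are unbiased given the state. With $s=(t-w+1)\vee0$, the bounds (A.1) and (A.3) therefore give
$$[(\widetilde\Gamma_t-\Gamma_t)\psi]_t^2\le C\epsilon^2\Big(\|\psi\|_\infty^2+\sum_{u<s}\|\bar{\mathcal L}_{u+w:t}\psi\|_\infty^2\Big).$$
For $\psi=f-\Pi_tf$, the right side is at most $C\epsilon^2$ by Lemma 7(iii). For $\psi=1$, it is at most $C\ell\epsilon^2$ by Lemma 7(ii).

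By Markov's inequality, the event $|(\widetilde\Gamma_t-\Gamma_t)1/Z_t|>1/2$ has probability at most $C\ell^2\epsilon^4\le C\epsilon^2$. On this event the error is at most $2C_*$. Outside it, the denominator in (A.2) has a bounded inverse, and the projection in line 3 does not increase the error. The mean square error is therefore at most $C\epsilon^2$. ∎

### A.2 Proof of Theorem 2

Take $\ell=\lceil K\log(1/\varepsilon)\rceil$, with $K=K(\rho)$ so large that the restart error in Lemma 7(iii) is at most $\varepsilon/2$ after $\ell$ steps. If $b/d$ is below a sufficiently large constant, it suffices to store the last $\ell$ observations. We may therefore assume that $N=\lfloor\sqrt{b/d}\rfloor$ exceeds any required constant.

On the real Hilbert space $L^2(\mu;\mathbb D)$, with unit ball $\mathbb B$, define
$$T_sh=\int h(x)\,\mathsf l_s(x,\cdot)\,\mu(dx).$$
Multiplication by $\mathsf l_s(x,x')$ is a $(d+1)\times(d+1)$ matrix whose norm is at most some $C_1=C_1(\rho)\ge1$. So $T_s$ has operator norm at most $C_1$ and Hilbert–Schmidt norm at most $C_1\sqrt{d+1}$. Truncating its singular value decomposition at rank $N(d+1)$ changes it by at most $C_1/\sqrt N$ in operator norm.

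By the volumetric covering bound, $T_s\mathbb B$ is covered by $(3\sqrt N)^{N(d+1)}$ balls of radius $2C_1/\sqrt N$. For large $N$, this number is at most $2^{N^2d}\le2^b$ and this radius is at most $N^{-1/4}$. Hence
$$T_s\mathbb B\subset\mathcal N_s+N^{-1/4}\mathbb B,\qquad|\mathcal N_s|\le2^b,$$
where $\mathcal N_s$ depends only on $y_s$. Applying this inclusion repeatedly and using linearity, we obtain
$$T_{s+k-1}\cdots T_s\mathbb B\subset\mathcal N_{s,k}+N^{-k/4}\mathbb B,\qquad|\mathcal N_{s,k}|\le2^{kb},\tag{A.4}$$
where $\mathcal N_{s,k}$ depends only on $y_{s:s+k-1}$.

Use overlapping runs of length $2\ell$ as in Section 3.1. In a run starting at time $0$, the first output is $\chi f$, and the density of $\Gamma_1$ is determined by $y_0$. Propagate this density by $T_1,T_2,\dots$ in blocks of $k$ steps. At the end of the block starting at $s$, replace the current density by a nearest point of $W\mathcal N_{s,k}$, where $W=(C_1+1)^{2\ell}$.

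Suppose that $WN^{-k/4}\le1$. By induction and (A.4), the density at time $j$ has norm at most $(C_1+1)^j\le W$, and each replacement changes it by at most $WN^{-k/4}$. Its distance from the density of $\Gamma_t$ is therefore at most $2\ell W^2N^{-k/4}$.

Output the ratio in (A.2) for the measure with this density. Since $|1/Z_t|\le C^\ell$, the error is at most $C^\ell N^{-k/4}$ whenever the latter quantity is below $1/2$. Choosing $k=\lceil C\ell/\log N\rceil$, with a large enough constant, makes the error at most $\varepsilon/2$ and ensures that $WN^{-k/4}\le1$.

The current density is determined by $y_0$, the observations of the last completed block, the index of the chosen point, and the observations received since. This takes at most $(3k+1)b$ bits per run. Since $\log N\asymp\log(2+b/d)$, the theorem follows. ∎

### A.3 Proof of Theorem 3

Regard measures on $\mathsf X$ as row vectors, and let $\mathbb H$ be the space of vectors with sum zero. At $\theta=0$ we have $g_t=1+v_t/2$. Hence $\pi_t$ depends only on $v_{0:t-1}$, and the entries of the matrices $a_s$ are independent uniform signs, independent of all the $v_s$.

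Every Walsh coefficient of $\Psi$ equals $\pm n^{-1/2}$, as one sees by checking $k=1$ and taking products. Consequently, the transition matrix $Q$ and the predictors satisfy
$$|\sigma Q|=\lambda|\sigma|\quad(\sigma\in\mathbb H),\qquad \frac1{2n}\le\pi_t(x)\le\frac4{3n},\tag{A.5}$$
where $\lambda=1/(3\sqrt n)$. It follows that $1/(6n)\le\phi_t(x)\le4/n$.

*The tangent recursion.* Let $G_s=\operatorname{diag}(g_s)$, and define linear maps $A_s$ and $D_s$ by
$$\sigma A_s=\frac{\sigma G_s-(\sigma g_s)\phi_s}{\pi_sg_s}\,Q,\qquad D_s(e)(x)=\frac{\pi_s(x)\,(e(x)-\pi_se)}{2\sqrt m}.$$
Both take values in $\mathbb H$, and $\pi_sA_s=0$. Differentiating the predictor recursion with respect to $\theta_i$, for $i\le m$, gives $\eta^i_{s+1}=(\eta^i_s+D_s(a_s^i))A_s$. Since $\eta_0=0$,
$$\eta_t^i=\sum_{s<t}D_s(a^i_s)A_s\cdots A_{t-1}.\tag{A.6}$$

Let $\bar e$ denote the arithmetic mean of $e$. We shall use the bounds
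$$\frac\lambda7|\sigma|\le|\sigma A_s|\le7\lambda|\sigma|\quad(\sigma\in\mathbb H),\qquad |D_s(e)|\ge\frac{|e-\bar e|}{4n\sqrt m}.\tag{A.7}$$
The bound on $D_s$ follows from (A.5). The upper bound on $A_s$ follows from
$$|\sigma G_s|\le\tfrac32|\sigma|,\qquad|\sigma g_s|\le\tfrac12\sqrt n|\sigma|,\qquad|\phi_s|\le2/\sqrt n,\qquad\pi_sg_s\ge\tfrac12.$$
For the lower bound, put $\sigma'=\sigma-(\sigma g_s/\pi_sg_s)\pi_s$. The vector multiplying $Q$ in the definition of $\sigma A_s$ is $\sigma'G_s/\pi_sg_s$. It lies in $\mathbb H$ and has norm at least $|\sigma'|/3$. Moreover $\sigma=\sigma'-(\sigma'1)\pi_s$, so $|\sigma|\le(1+\sqrt{4/3})|\sigma'|\le\frac73|\sigma'|$. This proves (A.7).

*Reduction to reconstruction of $\eta_t$.* Let $\mathcal H\subset\sigma(R,Y_{0:t-1})$ be a $\sigma$-field that determines $R$, $v_{0:t-1}$, and the observations in the window other than $Y_t$. Put
$$\mathcal G=\mathcal H\vee\sigma(S_{t-1}),\qquad\Delta^i=\eta_t^i-\mathbb E[\eta_t^i\mid\mathcal G].$$
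Given $(R,Y_{0:t-1})$, the observation $Y_t$ has density $\pi_tg(\cdot,y)\le3/2$ with respect to the uniform law. This density is $\mathcal G$-measurable, so $Y_t$ and $\eta_t$ are conditionally independent given $\mathcal G$.

By (2.1), the $i$th coordinate of $\zeta_t-\mathbb E[\zeta_t\mid\mathcal G,Y_t]$ is $\Delta^iv_t/(2\pi_tg_t)$. The output $\hat\zeta_t$ is determined by $\mathcal G$ and $Y_t$. Integrating over $Y_t$ therefore gives
$$E_t^2\ge\sum_{i=1}^m\mathbb E\Big[2^{-n}\sum_{v\in\{\pm1\}^n}\frac{(\Delta^iv)^2}{4\,\pi_t(1+v/2)}\Big]\ge\frac16\sum_{i=1}^m\mathbb E|\Delta^i|^2.\tag{A.8}$$

We also use the following fact [4]. If $W_1,W_2,\dots$ are conditionally independent given $\mathcal H$, then, with information measured in bits,
$$\sum_iI(W_i;S_{t-1}\mid\mathcal H)\le H(S_{t-1})\le B.\tag{A.9}$$

*Proof of (i).* Let $s=t-w$, and let $\mathcal H$ reveal $R$ and all of $Y_{0:t-1}$ except $a_s$. Put $\hat a=\mathbb E[a_s\mid\mathcal G]$ and $e=a_s-\hat a$. Pinsker's inequality gives
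$$\mathbb E\,\hat a^i(x)^2\le(2\ln2)\,I(a_s^i(x);S_{t-1}\mid\mathcal H).$$
By (A.9), $\sum_i\mathbb E|e^i|^2\ge nm-2B\ln2$. Also $n\,\mathbb E(\bar e^i)^2\le n\operatorname{Var}(\bar a_s^i)=1$. Since $n\ge4$ and $B\le nm/4$,
$$\sum_i\mathbb E|e^i-\bar e^i|^2\ge nm-2B\ln2-m\ge0.4\,nm.$$
By (A.6), $\Delta^i=D_s(e^i)A_s\cdots A_{t-1}$. Combining (A.7) and (A.8), we obtain
$$E_t^2\ge\frac{(\lambda/7)^{2w}}{240\,n},$$
which proves (i).

The transition matrix entered this argument only through (A.5). The chain of Remark 4 satisfies (A.5) with $\lambda=1/9$, because $\phi_t\le4/n$ implies $8/(9n)\le\pi_{t+1}\le4/(3n)$. This proves the remark.

*Proof of (ii).* The idea is that $\eta_t$ encodes $J$ different observations at separated scales, like the digits of a number. Let $s_j=t-7j$ for $1\le j\le J$. Let $\mathcal H$ reveal $R$ and all of $Y_{0:t-1}$ except the entries $a^i_{s_j}(x)$ with $x\ne0$. For each column $i$, the hidden entries form a word $W_i$ of $(n-1)J$ signs. Given $\mathcal H$, these words are independent and uniform, and $\eta_t^i$ is a function of $W_i$ by (A.6).

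Consider two distinct words. Let $e_1,\dots,e_J\in\{0,\pm2\}^n$ be the differences of the corresponding columns, and let $j$ be the least index with $e_j\ne0$. The two values of $\eta^i_t$ differ by
$$\Big(D_{s_j}(e_j)+\sum_{l>j}D_{s_l}(e_l)A_{s_l}\cdots A_{s_j-1}\Big)A_{s_j}\cdots A_{t-1}.\tag{A.10}$$
As $e_j(0)=0$, we have $|e_j-\bar e_j|\ge\sqrt2$. By (A.7), $|D_{s_j}(e_j)|\ge0.35/(n\sqrt m)$.

For the older terms, (A.5) and $\operatorname{Var}_{\pi_{s_l}}(e_l)\le4$ give $|D_{s_l}(e_l)|\le1.2/\sqrt{nm}$. Since $n\ge16$, we have $7\lambda\le7/12$, and
$$\sum_{r\ge1}(7\lambda)^{7r}\le\frac7{3\sqrt n}\cdot\frac{(7/12)^6}{1-(7/12)^7}\le\frac{0.1}{\sqrt n}.$$
The sum over $l>j$ in (A.10) thus has norm at most $0.12/(n\sqrt m)$. By (A.7), distinct words give values of $\eta_t^i$ at distance at least
$$\delta=\frac{(\lambda/7)^{7J}}{5n\sqrt m}.$$

Decode $W_i$ by choosing a word whose value of $\eta_t^i$ is nearest to $\mathbb E[\eta_t^i\mid\mathcal G]$. An error implies $|\Delta^i|\ge\delta/2$. By Fano's inequality and (A.9), the error probability, averaged over $i$, is at least
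$$1-\frac{B/m+1}{(n-1)J}\ge1-\frac{n/4+1}{n-1}\ge\frac23.$$
Now (A.8) gives $E_t^2\ge m\delta^2/36$, that is,
$$E_t\ge\frac{(21\sqrt n)^{-7J}}{30n}>n^{-14J}.$$
The last step uses $21\le n^{1.1}$ and $30\le n^{1.25}$.

*Proof of (iii).* By (2.1),
$$\zeta_t^i=\frac{\phi_ta_t^i}{2\sqrt m}+\frac{\eta_t^ig_t}{\pi_tg_t}.$$
Reveal $R$, $Y_{0:t-1}$ and $v_t$. Each evaluation reveals at most one row of $a_t$. Given the rows revealed, at least $n/2$ rows remain independent and uniform. Since $\phi_t\ge1/(6n)$, the conditional variances of the coordinates of $\zeta_t$ sum to at least
$$\frac14\cdot\frac n2\cdot\frac1{36n^2}=\frac1{288n}.\qquad∎$$

### A.4 Proofs of Theorems 5 and 6

*Upper bounds.* Take $f=\mathsf g_t/(2\rho)$, so that $\|f\|_\infty\le1$. By (2.2), $\Pi_tf=(a,a\zeta_t)$ with $a\ge a_0:=1/(2\rho^2)$. Lemma 7(i) then gives $|\zeta_t|\le C$. From an estimate $(\hat a,\hat u)$ of $\Pi_tf$, form $\hat\zeta_t=\hat u/(\hat a\vee a_0)$. This increases the error by at most a constant factor.

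For Theorem 6, apply Theorem 1 with $N=\lfloor c\min\{B/d,M^{1/(w+1)}\}\rfloor$. If $N<N_0$, the claimed bound is of constant order and the output $0$ suffices.

For Theorem 5, Theorem 1 with $w=1$ gives $B^*\le Cd/\varepsilon$. If $b\le d/\varepsilon$, the ceiling in Theorem 2 costs only a constant factor, so that theorem gives the second bound. If $b>d/\varepsilon$, the second term of the minimum is at least $d/(2\varepsilon)$, because $x/\log(2+x)$ is increasing. The first bound then suffices.

*Lower bound in Theorem 6.* Take $m=d$. Apply Theorem 3(i), with $n$ the least power of $4$ that is at least $4B/d$. Separately, apply Theorem 3(iii), with $n$ the least power of $4$ that is at least $2M$. The larger of the two resulting bounds has the required order.

*Lower bound in Theorem 5.* Let $m=\min\{d,\lfloor b/32\rfloor\}$, and let $n_*$ be the largest power of $4$ not exceeding $b/(2m)$. Then
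$$n_*\ge16,\qquad n_*(m+1)\le b,\qquad n_*m\ge b/8.$$
If $m<d$, then $n_*=16$. In all cases, therefore, $\log n_*\le C\log(2+b/d)$.

Suppose first that $n_*^{14}\le1/\varepsilon$. Apply Theorem 3(ii) to $\mathsf M(n_*,m)$ with
$$J=\Big\lfloor\frac{\log(1/\varepsilon)}{14\log n_*}\Big\rfloor\ge1.$$
This gives $B^*>Jn_*m/4\ge cb\log(1/\varepsilon)/\log(2+b/d)$.

Otherwise $\log(1/\varepsilon)\le C\log(2+b/d)$, and it is enough to prove that $B^*\ge c\min\{b,d/\varepsilon\}$. Let $n$ be the largest power of $4$ not exceeding $\min\{n_*,1/(336\varepsilon)\}$. Since $\varepsilon\le10^{-4}$, we have $n\ge16$. Theorem 3(i) with $w=1$ gives $B^*>nm/4$. If $n=n_*$, this is at least $b/32$. If $n<n_*$, then $m=d$ and $n\ge1/(1344\varepsilon)$, so it is at least $cd/\varepsilon$. ∎

## Appendix B: Stability and rounding

The first lemma is a dual-number form of standard forgetting estimates; compare [5]. We include a proof to show that the constants do not depend on $d$.

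**Lemma 7.** *Let Assumption 1 hold. There are constants $C_*$, $C$ and $\gamma<1$, depending only on $\rho$, such that the following hold for all observation sequences, all $s\le t$, and all $f:\mathsf X\to\mathbb D$ with $\|f\|_\infty\le1$.*

*(i) $|\Pi_tf|\le C_*$, and both $|Z_{t+1}/Z_t|$ and $|Z_t/Z_{t+1}|$ are at most $C$.*

*(ii) $\|\bar{\mathcal L}_{s:t}f\|_\infty\le C$. For $s<t$, the $\mu$-density of $\bar{\mathcal L}_{s:t}$ is bounded by $C$.*

*(iii) Both $\|\bar{\mathcal L}_{s:t}(f-\Pi_tf)\|_\infty$ and $|\Pi_tf-\chi\mathcal L_{s:t}f/\chi\mathcal L_{s:t}1|$ are at most $C\gamma^{t-s}$.*

*Proof.* For a probability measure $\nu$, let $\mathbb E^\nu$ denote expectation under the law of $X_{s:t}$ given $y_{s:t-1}$, when $X_s$ has prior $\nu$. This is the law of a Markov chain with kernels proportional to $q(x,x')L_{u+1:t}1(x')\mu(dx')$. These kernels do not depend on $\nu$ and satisfy a Doeblin condition with constant $\rho^{-2}$. Each therefore contracts the oscillation of a scalar or vector function by the factor $\varrho=1-\rho^{-2}$.

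Put $\tilde h_u=\nabla\log g_u(X_u)+\nabla\log q(X_u,X_{u+1})$ and $H=\sum_{u=s}^{t-1}\tilde h_u$. For real $f$,
$$\mathcal P(\nu)f:=\frac{\nu\mathcal L_{s:t}f}{\nu\mathcal L_{s:t}1}=\big(\mathbb E^\nu f(X_t),\ \operatorname{Cov}^\nu(H,f(X_t))\big).$$
Let $F_u=\mathbb E[f(X_t)\mid X_u]-\mathbb E^\chi f(X_t)$. Then $|F_u|\le2\varrho^{t-u}$, and
$$\operatorname{Cov}^\nu(\tilde h_u,f(X_t))=\mathbb E^\nu[\tilde h_uF_{u+1}]-\mathbb E^\nu\tilde h_u\,\mathbb E^\nu F_s.$$
The first term is bounded by $C\varrho^{t-u}$ and varies with $\nu$ by at most $C\varrho^{u-s}\varrho^{t-u}$. The second is bounded by $C\varrho^{t-s}$. Summing over $u$ gives
$$|\mathcal P(\nu)f|\le C,\qquad|\mathcal P(\nu)f-\mathcal P(\nu')f|\le C(t-s+1)\varrho^{t-s}\le C\gamma^{t-s},\tag{B.1}$$
with $\gamma=\sqrt\varrho$. For $f=(f^0,f^1)$ there is an additional term $(0,\mathbb E^\nu f^1(X_t))$, which obeys the same bounds.

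Taking $s=0$ and $\nu=\chi$ bounds $\Pi_tf$. Hence $Z_{t+1}/Z_t=\Pi_t\mathcal L_t1$ is bounded. Its real part is at least $\rho^{-1}$, so its inverse is bounded too. This proves (i).

Next,
$$\frac{\mathcal L_{s:t}1(x')}{\mathcal L_{s:t}1(x)}=\frac{L_{s:t}1(x')}{L_{s:t}1(x)}\,\big(1,\ \mathbb E^{\delta_{x'}}H-\mathbb E^{\delta_x}H\big).$$
The real ratio lies in $[\rho^{-4},\rho^4]$, and the difference of expectations has norm at most $4\sum_{u\ge s}\varrho^{u-s}\le C$. Applying $\Pi_s$ in the variable $x'$ gives $1/\bar{\mathcal L}_{s:t}1(x)$. By (i) this number is bounded, and its real part is at least $\rho^{-4}$. So $\bar{\mathcal L}_{s:t}1$ is bounded.

The identity
$$\bar{\mathcal L}_{s:t}f(x)=\bar{\mathcal L}_{s:t}1(x)\,\mathcal P(\delta_x)f\tag{B.2}$$
now proves the first part of (ii). The second part follows by applying $\bar{\mathcal L}_{s:t-1}$ to the bounded function $\mathsf l_{t-1}(\cdot,x')Z_{t-1}/Z_t$.

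Finally, let $z=\mathcal P(\chi)f$. By (B.1) and (B.2), $\|\bar{\mathcal L}_{s:t}(f-z)\|_\infty\le C\gamma^{t-s}$. Applying $\Pi_s$ and using $\Pi_s\bar{\mathcal L}_{s:t}=\Pi_t$ gives $|\Pi_tf-z|\le C\gamma^{t-s}$. These two bounds imply (iii). ∎

The algorithm does not know the normalising constants $Z_s$. Its rounding error must therefore be controlled relative to all their possible values at once. For a finite sequence, write $\operatorname{rms}(\omega)=(n^{-1}\sum_{i=1}^n|\omega_i|^2)^{1/2}$.

**Lemma 8.** *Let $\Lambda\ge2$, and let $\omega_1,\dots,\omega_n\in\mathbb D$ satisfy $|\omega_i|\le\Lambda$. There are independent random $\omega_1',\dots,\omega_n'$ with $\mathbb E\omega_i'=\omega_i$, which can always be encoded in $C(nd+d\log\Lambda)$ bits, such that*
$$|(\omega_i'-\omega_i)/z|\le C\operatorname{rms}(\omega/z)+C/\Lambda$$
*for every $z=\tau(1,h)$ with $\tau\ge1/\Lambda$ and $|h|\le\Lambda$. Here $C$ is universal. In particular, for random inputs and deterministic $z$,*
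$$\|(\omega_i'-\omega_i)/z\|_4\le C\max_j\|\omega_j/z\|_4+C/\Lambda.$$

*Proof.* Write $\omega_i=(a_i,u_i)$ and $U(k)=\operatorname{rms}(u-ak)$ for $k\in\mathbb R^d$. A minimiser of $U$ on the ball $|k|\le\Lambda$ is the projection of $\sum a_iu_i/\sum a_i^2$ onto that ball, or $0$ if all $a_i$ vanish. Let $k$ be a nearest point to this minimiser in $d^{-1/2}\mathbb Z^d$. For $|h|\le\Lambda$, the triangle inequality gives
$$U(k)\le U(h)+\operatorname{rms}(a),\qquad \operatorname{rms}(a)\,|k-h|\le U(k)+U(h).\tag{B.3}$$

Let $A$ and $V$ be the least integer powers of $2$ that are at least $\operatorname{rms}(a)\vee\Lambda^{-3}$ and $U(k)\vee\Lambda^{-3}$, respectively. Round each $a_i$ to a neighbouring point of $A\mathbb Z$, and each coordinate of $u_i-a_ik$ to a neighbouring point of $Vd^{-1/2}\mathbb Z$, independently and without bias. Call the results $a_i'$ and $u_i'$, and set $\omega_i'=(1,k)(a_i',u_i')$. Then $\mathbb E\omega_i'=\omega_i$, and
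$$|(\omega_i'-\omega_i)/z|\le\tau^{-1}\big(A+V+A|k-h|\big)\le C\tau^{-1}\big(\operatorname{rms}(a)+U(h)\big)+C/\Lambda,$$
by (B.3) and $|k-h|\le3\Lambda$. The stated error bound follows, since
$$\operatorname{rms}(\omega/z)^2=\tau^{-2}\big(\operatorname{rms}(a)^2+U(h)^2\big).$$
The bound in $\|\cdot\|_4$ then follows from Minkowski's inequality.

By the Cauchy–Schwarz inequality, the absolute values of the $n(d+1)$ integers that describe the rounded values sum to at most $2n(d+1)$. A signed unary code for these integers therefore takes $O(nd)$ bits. The integer vector $\sqrt d\,k$ has $\ell^1$-norm at most $d(\Lambda+1)$, so it has at most $(C\Lambda)^d$ possible values. Finally, $A$ and $V$ are powers of $2$ in $[\Lambda^{-3},C\Lambda]$ and take $O(\log\Lambda)$ bits. ∎
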